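# Limits of the Single-Process Stability Test for Remote State Estimation of Multiple Systems over General Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ unstable linear processes with spectral radii $\rho_n$ share $M$ frequencies of a finite-state Markov channel. Liu et al. showed that their remote estimation can be stabilized exactly when $\rho_{\max}^2\lambda<1$, where $\lambda$ is the channel index for a single process. We determine how far this test extends to stationary Markov channels with arbitrary state spaces, keeping the one-slot delay in state information and the limit of one frequency per packet. For $0<\lambda<1$, the processes are stabilizable over every channel of index $\lambda$ if and only if the integers $d_n=\max\{d:\rho_n^{2d}\lambda<1\}$ form a schedulable pinwheel instance. One countable-state channel attains this limit for all $N$, although it gives each single process exactly the same optimal error as an i.i.d. channel. For reversible channels with $N\ge M\ge2$, the condition $\rho_{\max}^{2M-1}\lambda<1$ suffices, and the exponent $2M-1$ cannot be lowered. For policies that send one packet per slot, the best exponent is $2N$.

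## I. Introduction

### A. Motivation

Liu, Quevedo, Johansson, Vucetic and Li [1] studied a gateway that forwards the estimates of many processes over correlated Markov frequency channels. Their stability condition, $\rho_{\max}^2\lambda_\infty<1$, has two notable features. It involves only the most unstable process, so adding further processes never destroys stabilizability. It is also attained by a serial policy, so transmitting on several frequencies at once never enlarges the stability region.

Their channel has finitely many states. Physical channels usually do not, and finite models are often fitted to statistics such as the distribution of loss bursts. Those statistics can determine the performance of one process completely. This leads to the **question of this note: if we know how well a channel serves one process, what can we guarantee for many?**

### B. Related Works

**Finite-state channels.** Leong et al. [2] gave a sufficient condition for independent two-state frequency channels. The necessary and sufficient condition of [1] allows correlation between frequencies. It was extended in [3] to multi-level semi-Markov channels with bounded holding times, which again have finitely many states. None of these conditions depends on $N$.

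**General channels.** Marelli et al. [4] analyzed Kalman filtering with a random measurement equation driven by a general hidden Markov model. They assess given schedules. They also assume that conditioning on the hidden state raises the probability of a future measurement pattern by at most a bounded factor. Our lower bounds use channels on which conditioning has an unbounded effect, and they hold for all schedules.

**Pinwheel scheduling.** This problem was introduced by Holte et al. [5]. Kawamura [6] proved its density conjecture, Kleinberg and Mishra [7] proved NP-hardness, and Fotakis et al. [8] proved PSPACE-completeness. Such schedules have been used to meet hard state constraints [9] and hard age constraints [10]. Our model has no hard constraints. The deadlines arise from mean-square stability alone.

### C. Contributions

We keep the scheduling model of [1] and allow the channel state to be any stationary Markov chain.

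1. We find the exact region that the single-process index $\lambda\in(0,1)$ guarantees, including its boundary (Theorem 1). It is a pinwheel condition, and for identical processes it reads $\rho^{2N}\lambda<1$.
2. For reversible channels with $N\ge M\ge2$, we show that the best exponent of $\rho_{\max}$ is $2M-1$, while serial policies need $2N$ (Theorem 2). Parallel transmission can therefore be necessary for stability.
3. We show that the test of [1] remains valid, apart from its boundary, for hyperbounded chains such as first-order Gauss–Markov fading (Theorem 3).

These results do not contradict [1]. They show that both of its features depend on the channel class. To our knowledge, they give the first sharp limits of this kind.

*Notations:* $\mathcal N=\{1,\dots,N\}$ and $\mathcal M=\{1,\dots,M\}$. The spectral radius is $\rho(\cdot)$, and $\mathbb 1(\cdot)$ is an indicator. The letters $c,C$ denote positive constants that may change between lines and do not depend on time or on window lengths.

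## II. System Model

### A. Local Estimation

Process $n\in\mathcal N$ obeys $\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t)$, with i.i.d. Gaussian noise of covariance $\mathbf W_n\succ0$. Its sensor runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$ and passes the estimate to the gateway. We write $\rho_n=\rho(\mathbf A_n)$ and assume throughout that
$$\rho_{\max}=\rho_1\ge\dots\ge\rho_N>1 .$$

### B. Markov Channel

A *channel* consists of a stationary Markov chain $\{s(t)\}_{t\ge0}$ on a standard Borel space $\mathcal S$ and a measurable map $\mathbf h=(h_1,\dots,h_M):\mathcal S\to\{0,1\}^M$. The chain has transition operator $P$ and stationary law $\beta$, and it is independent of the processes. A packet sent on frequency $m$ in slot $t$ is delivered exactly when $h_m(s(t))=1$. In that case we say that $m$ is *on*.

The channel is *reversible* if $P$ is self-adjoint on $L^2(\beta)$. The model of [1] has $\mathcal S\subseteq\{0,1\}^M$, with $\mathbf h$ the identity.

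**Assumption 1.** When scheduling slot $t$, the gateway knows $s(0),\dots,s(t-1)$ but not $s(t)$.

### C. Transmission Scheduling and Remote Estimation

**Assumption 2.** In each slot, a sensor occupies at most one frequency and a frequency carries at most one packet.

A *policy* may use the whole channel history and an independent random seed, but not the measurements. This class contains the stationary policies of [1]. A policy is *serial* if it sends at most one packet per slot.

The age of sensor $n$ starts at $\phi_n(1)=1$. We set $\phi_n(t+1)=1$ if sensor $n$ is delivered in slot $t$, and $\phi_n(t+1)=\phi_n(t)+1$ otherwise. As in [1], the remote mean-square error (MSE) is $c_n(\phi_n(t))$, where
$$c_n(i)=\operatorname{Tr}\Big(\mathbf A_n^i\bar{\mathbf P}_n(\mathbf A_n^i)^\top+\sum_{j=0}^{i-1}\mathbf A_n^j\mathbf W_n(\mathbf A_n^j)^\top\Big).$$
The term $j=i-1$ and Gelfand's formula give, for some $\eta>0$ and every $\epsilon>0$,
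$$\eta\rho_n^{2i}\le c_n(i)\le C_\epsilon(\rho_n^2+\epsilon)^i,\qquad i\ge1. \tag{1}$$

**Definition 1.** Let $U(t)=\sum_n c_n(\phi_n(t))$. A policy is *stabilizing* if
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[U(t)]<\infty .$$

By (1), a policy is stabilizing if there are constants $k$ and $\mu_n<\rho_n^{-2}$ such that
$$\mathsf{Prob}[\phi_n(t)>L]\le C(L+1)^k\mu_n^L\quad\text{for all }n,t,L. \tag{2}$$

## III. Key Results

### A. Stability Conditions

For a measurable selection rule $v:\mathcal S\to\mathcal M$, let $g_v(t)=h_{v(s(t-1))}(s(t))$ indicate whether the selected frequency is on. Define the *channel index* $\lambda$ by
$$f_v(L)=\mathsf{Prob}[g_v(1)=\dots=g_v(L)=0],\qquad \lambda=\inf_v\limsup_{L\to\infty}f_v(L)^{1/L}. \tag{3}$$

**Lemma 1.** A single process with spectral radius $\rho>1$ is stabilizable if $\rho^2\lambda<1$, and is not stabilizable if $\rho^2\lambda>1$.

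*Proof.* See Appendix A.

**Remark 1.** In the model of [1], $\lambda$ equals the quantity $\lambda_\infty$ defined there. In their notation, $f_v(L)=\beta^\top\mathbf E(\mathbf v)^L\mathbf 1$ with $\beta>0$, so $\lambda=\min_{\mathbf v}\rho(\mathbf E(\mathbf v))=\lambda_1$. Clearly $\lambda_L\le\lambda_1$. If $\lambda_L<\lambda_1$, cycling through the $L$ minimizing rules would stabilize a process with $\lambda_L<\rho^{-2}<\lambda_1$, contradicting Lemma 1. Thus $\lambda_\infty=\lambda_1$. This is an instance of a known property of nonnegative matrices with independently chosen rows [11].

**Definition 2.** Positive integers $(d_1,\dots,d_N)$ are *schedulable* if some infinite word $\sigma_1\sigma_2\cdots$ over $\mathcal N$ contains each $n$ in every block of $d_n$ consecutive letters. A tuple with a zero entry is not schedulable.

**Definition 3 (Repeated-Gap Channel).** Let $p,q\in(0,1)$ and $p_\ell=(1-p)p^{\ell-1}$ for $\ell\ge1$. The channel $\mathcal R(p,q)$ has states $(\ell,j)$ with $1\le j\le\ell$. For $j<\ell$, state $(\ell,j)$ moves to $(\ell,j+1)$. State $(\ell,\ell)$ moves to $(\ell',1)$ with probability
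$$q\,\mathbb 1(\ell'=\ell)+(1-q)p_{\ell'}.$$
Frequency 1 is on exactly in the states $(\ell,\ell)$. Any other frequencies are off.

In words, each gap between on-slots repeats the previous gap with probability $q$, and otherwise has a fresh geometric length. The gaps form a discrete autoregressive process in the sense of Jacobs and Lewis [12]. Setting $q=0$ would give i.i.d. losses with probability $p$.

The chain is irreducible and aperiodic, with $\beta(\ell,j)=(1-p)p_\ell$. The best rule is $v\equiv1$, for which
$$f_v(L)=(1-p)\sum_{\ell>L}(\ell-L)p_\ell=p^L. \tag{4}$$
Hence $\lambda=p$. Moreover, for every $q$, a single process has exactly the same optimal MSE as over the i.i.d. channel.

**Theorem 1.** Fix $M,N\ge1$ and $p,q\in(0,1)$, and let
$$d_n=\max\{d\in\mathbb N_0:\rho_n^{2d}p<1\}.$$
The following are equivalent.

(a) The $N$ processes are stabilizable over every $M$-frequency channel with $\lambda=p$.

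(b) They are stabilizable over $\mathcal R(p,q)$.

(c) The tuple $(d_1,\dots,d_N)$ is schedulable.

When these hold, a serial policy suffices in (a).

An arbitrarily small repetition probability $q$ therefore changes the stability region from the cube $\rho_{\max}^2p<1$ to the smallest region compatible with the index $p$.

**Corollary 1.** Let $\lambda=p\in(0,1)$.

(i) The condition $\rho_{\max}^{2N}\lambda<1$ is sufficient over every channel. For identical processes it is necessary over $\mathcal R(p,q)$.

(ii) The condition $\lambda\prod_n\rho_n^4<1$ is sufficient over every channel. The exponent 4 cannot be lowered, even for $N=2$.

(iii) Deciding stabilizability over the fixed channel $\mathcal R(\frac12,\frac12)$ is PSPACE-hard, even for scalar processes with rational coefficients given in binary.

*Proof.* (i) Round robin is a valid schedule when all $d_n\ge N$. The tuple $(d,\dots,d)$ is not schedulable for $d<N$.

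(ii) We use the rounding argument of [5]. Put $y_n=\ln(1/p)/\ln\rho_n^2$, so that $\sum_n2/y_n<1$. Let $e_n$ be the largest power of two strictly below $y_n$. Then $y_n/2\le e_n\le d_n$ and $\sum_n1/e_n<1$. By Kraft's inequality there are disjoint residue classes with moduli $e_n$, and these give a schedule.

For sharpness, take $N=2$ and $\rho_1^4p=1$. Then $d_1=1$, so no schedule exists for any $\rho_2>1$. Yet for $\kappa<4$ we have $p(\rho_1\rho_2)^\kappa<1$ when $\rho_2$ is close to 1.

(iii) Schedulability of an explicit list of binary integers is PSPACE-complete [8, Theorem 1.1]. Given $d_n\ge1$, choose a rational $\rho_n\in[2^{1/(2d_n+2)},2^{1/(2d_n)})$. This interval has length at least $\ln2/(2d_n(d_n+1))$, so such a number can be computed in polynomial time. Now apply Theorem 1. ∎

**Example 1.** Consider $\mathcal R(0.01,q)$ and three processes.

| $(\rho_1,\rho_2,\rho_3)$ | $\rho_{\max}^2\lambda$ | $(d_1,d_2,d_3)$ | Stabilizable? |
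|---|---|---|---|
| $(2,2,2)$ | $0.04$ | $(3,3,3)$ | Yes: repeat $1,2,3$ |
| $(2.5,1.7,1.7)$ | $0.0625$ | $(2,4,4)$ | Yes: repeat $1,2,1,3$ |
| $(2.5,2,1.01)$ | $0.0625$ | $(2,3,231)$ | No |

In the last row, any non-initial letter 3 must have a 1 on both sides, and the block $1,3,1$ omits 2. This triple passes the single-process test by a factor of 16 and has the smallest product of spectral radii. $\square$

Reversibility removes the dependence on $N$. What remains is a loss that depends on the number of frequencies.

**Theorem 2.** Let $\kappa_M=\max\{2,2M-1\}$.

(a) Over every reversible channel and for every $N$, the condition
$$\rho_{\max}^{\kappa_M}\lambda<1 \tag{5}$$
guarantees a stabilizing policy that is a deterministic function of the ages and $s(t-1)$.

(b) Let $N\ge M\ge2$ and $\Gamma=(M^2+M)^N$. For every $\delta\in(0,1)$ there is an irreducible, aperiodic, reversible countable-state channel with $0<\lambda\le\delta$ over which

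- no policy is stabilizing if $\rho_M^{2M-1}\lambda>\Gamma$;
- no serial policy is stabilizing if $\rho_N^{2N}\lambda>\Gamma$.

**Remark 2.** Since $\Gamma$ does not depend on $\delta$, both exponents are exact. Take identical processes with $\rho^{2M-1}\lambda=2\Gamma$. They are not stabilizable, yet $\rho^\kappa\lambda\to0$ as $\delta\to0$ for every $\kappa<2M-1$. The same argument and the serial policy behind Corollary 1(i) give the exponent $2N$ for serial policies. Finally, if $\rho^{2N}\lambda=2\Gamma$ and $\delta$ is small, then (5) holds although every serial policy fails.

The last result gives an infinite-state class on which no loss occurs. Call the channel *hyperbounded* if, for some $k\ge1$ and $2<r<\infty$, the operator $P^k$ is bounded from $L^{r'}(\beta)$ to $L^r(\beta)$, where $r'=r/(r-1)$.

**Theorem 3.** Over a hyperbounded channel, a stabilizing serial policy exists if $\rho_{\max}^2\lambda<1$. No stabilizing policy exists if $\rho_{\max}^2\lambda>1$.

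Finite chains are hyperbounded. So is the stationary chain $s(t)=\alpha s(t-1)+\sqrt{1-\alpha^2}\,\xi(t)$ with i.i.d. Gaussian vectors $\xi(t)$ and $0<\alpha<1$. Nelson's theorem [13] gives $\|P\|_{L^{r'}\to L^r}=1$ for $r=1+1/\alpha$. This covers unquantized first-order Rayleigh and Rician fading.

We prove the necessity statements first and the sufficiency statements afterwards.

### B. Proof of Necessity

The necessity part of Theorem 3 is Lemma 1 applied to process 1. In Theorem 1, (a) implies (b) by (4).

#### 1) The Repeated-Gap Channel: Theorem 1, (b) ⇒ (c)

Suppose $(d_n)$ is not schedulable. By König's lemma there is a $K$ with the following property. Every word $\sigma_1\cdots\sigma_K$ admits an $n$ and a $k$ with $0\le k\le K-d_n$ such that
$$n\notin\{\sigma_{k+1},\dots,\sigma_{k+d_n}\}. \tag{6}$$
If some $d_n=0$, we may take $K=0$. By the definition of $d_n$,
$$\gamma:=p\min_n\rho_n^{2(d_n+1)}\ge1 .$$

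Fix a policy, $u\ge0$ and $\ell\ge1$. Consider the event that $s(u+1)=(\ell,1)$ and the next $K$ gaps also have length $\ell$. Its probability is at least $(1-p)^2p^{\ell-1}q^K$. On this event, the only on-slots in $[u+1,u+(K+1)\ell]$ are $u+\ell,u+2\ell,\dots,u+(K+1)\ell$.

For $i\le K$, let $\sigma_i$ be the sensor delivered in slot $u+i\ell$, with $\sigma_i=1$ if there is none. Choose $n,k$ as in (6) and put $t=u+(k+d_n+1)\ell$. Sensor $n$ is not delivered in slots $u+k\ell+1,\dots,t-1$. Hence $\phi_n(t)\ge(d_n+1)\ell$, and (1) gives $U(t)\ge\eta(\gamma/p)^\ell$. Also $s(t)=(\ell,\ell)$.

Writing $U_\ell(t)=U(t)\mathbb 1(s(t)=(\ell,\ell))$, we obtain
$$\sum_{i=1}^{K+1}\mathsf E[U_\ell(u+i\ell)]\ge\frac{\eta(1-p)^2q^K}{p}\,\gamma^\ell .$$
Average this over $u$, and sum over $\ell\le B$ using $\sum_\ell U_\ell\le U$. For every $B$,
$$J\ge\frac{\eta(1-p)^2q^K}{(K+1)p}\sum_{\ell=1}^B\gamma^\ell . \tag{7}$$
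Since $\gamma\ge1$, we have $J=\infty$. ∎

This argument is pathwise, so it applies even if the gateway knows the whole future of the channel.

#### 2) Reversible Channel Construction

We now prove Theorem 2(b). Put $\theta=\delta M^{-N}<1/4$ and build a weighted graph as follows.

- There is a path $z_0,z_1,\dots$. The edge $\{z_i,z_{i+1}\}$ has weight $\theta^{2i}$, and $z_0$ has a loop of weight 1.
- For each $\ell\ge1$ there is a tree $\mathcal T_\ell$ of depth $2N\ell$, whose root $o_\ell$ is joined to $z_\ell$. This edge and all edges of $\mathcal T_\ell$ have weight $\theta^{2\ell}$.
- Tree vertices have colours in $\mathcal M$. The roots and $z_0$ have colour 1.
- The vertices of $\mathcal T_\ell$ at depths $2\ell,4\ell,\dots,2(N-1)\ell$ are *gates*. A gate has one child, which has the same colour as the gate's parent.
- Every other vertex of depth less than $2N\ell$ has $M$ children, one of each colour.

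At a vertex of colour $m$, only frequency $m$ is on. At $z_i$ with $i\ge1$, all frequencies are off. The state moves along an incident edge chosen with probability proportional to its weight.

The tree $\mathcal T_\ell$ has at most $2M^{2N\ell}$ vertices, so the total weight is finite. The walk is thus reversible, irreducible and aperiodic, with $\beta$ proportional to the incident weight. In particular,
$$\beta(z_i)\le C\theta^{2i},\qquad\beta(o_\ell)\ge c\,\theta^{2\ell},\qquad\beta(\mathcal T_\ell)\le C\delta^{2\ell}. \tag{8}$$

To bound $\lambda$, let $v$ select the parent's colour at every non-root tree vertex, and frequency 1 elsewhere. Then $g_v=1$ on every step into $z_0$ or a root, on every step from a child to its parent, and on every step out of a gate or a leaf. So if $g_v(1)=\dots=g_v(L)=0$, one of two cases holds.

*(i) The states $s(1),\dots,s(L)$ lie in one tree $\mathcal T_\ell$.* Every step between them goes down, and none starts at a depth divisible by $2\ell$. Hence $L\le2\ell$. By (8), this case has probability at most $\sum_{\ell\ge L/2}\beta(\mathcal T_\ell)\le C\delta^L$.

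*(ii) They lie in $\mathcal Z=\{z_i:i\ge1\}$.* Let $\psi(z_i)=\theta^{-i}$ on $\mathcal Z$ and $\psi=0$ elsewhere. On $\mathcal Z$ we have $\psi\ge1$ and
$$P\psi(z_i)\le\theta^{-(i-1)}+\theta^2\theta^{-(i+1)}=2\theta\,\psi(z_i).$$
This case has probability at most $(2\theta)^{L-1}\sum_{i\ge1}\beta(z_i)\theta^{-i}\le C\delta^L$.

Therefore $\lambda\le\delta=M^N\theta$. Alternating between $z_1$ and $z_2$ defeats every rule, so $\lambda\ge\theta/(1+2\theta^2)>0$.

#### 3) Analysis of the Average Cost

Let $\mathcal V$ be a set of sensors that together occupy at most $M-1$ frequencies in each slot. Call a step from a non-leaf tree vertex *adverse* if it goes to a child and, unless it starts at a gate, delivers no sensor of $\mathcal V$.

By Assumption 1, the assignment is fixed before the step is taken. At a non-gate, some child has a colour that $\mathcal V$ does not use. At a gate, the child is chosen with probability $1/2$. So, given the past, each such step is adverse with probability at least $1/(M+1)$. An adverse step from a gate delivers at most one sensor.

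*Arbitrary policies.* Fix $u$ and $\ell$. With probability at least $\frac12\beta(z_0)(\theta^2/2)^\ell$, the states in slots $u,\dots,u+\ell+1$ are $z_0,z_1,\dots,z_\ell,o_\ell$. At most one packet is delivered in slots $u+1,\dots,u+\ell+1$. Let $\mathcal V$ consist of $M-1$ of the sensors $1,\dots,M$ that were not delivered in those slots. By Assumption 2, they occupy at most $M-1$ frequencies.

Suppose the next $2(M-1)\ell$ steps are adverse. Only $M-2$ of them start at gates, so some sensor of $\mathcal V$ goes undelivered for more than $(2M-1)\ell$ slots in all. The whole event has probability at least $c\,(\theta/(M+1)^M)^{2\ell}$. Since $u$ is arbitrary, (1) gives
$$J\ge c\left(\frac{\rho_M^{2M-1}\theta}{(M+1)^M}\right)^{2\ell}\ge c\left(\frac{\rho_M^{2M-1}\lambda}{\Gamma}\right)^{2\ell}.$$

*Serial policies.* Here we may take $\mathcal V=\mathcal N$. Start from $s(u)=o_\ell$ and take $2N\ell$ adverse steps. Only $N-1$ of them start at gates, so some sensor is never delivered. By (1) and (8),
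$$J\ge c\left(\frac{\rho_N^{2N}\theta}{(M+1)^N}\right)^{2\ell}\ge c\left(\frac{\rho_N^{2N}\lambda}{\Gamma}\right)^{2\ell}.$$

The constants do not depend on $\ell$. Letting $\ell\to\infty$ proves Theorem 2(b). ∎

### C. Proof of Sufficiency

#### 1) Policy Construction

For any $\mu\in(\lambda,1)$, definition (3) provides a rule $v$ with
$$f_v(L)\le C\mu^L,\qquad L\ge0. \tag{9}$$
We combine this rule with one of two policies.

- The *word policy* for $\sigma_1\sigma_2\cdots$ sends sensor $\sigma_1$ on frequency $v(s(t-1))$ until it is delivered, then $\sigma_2$, and so on. The round-robin word gives the service order of the persistent serial policy in [1].
- The *oldest-first policy* ranks the sensors by decreasing age, breaking ties by index. Rank 1 uses frequency $v(s(t-1))$. Ranks $2,\dots,\min\{M,N\}$ use the other frequencies in increasing order.

As in [2], we bound the ages by counting windows with few successes. A window of length $L$ contains $d$ disjoint blocks of length $\lfloor L/d\rfloor$. If $g_v$ has fewer than $d$ ones in the window, it vanishes on one of these blocks. By stationarity,
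$$\mathsf{Prob}[g_v\text{ has fewer than }d\text{ ones in the window}]\le d\,f_v(\lfloor L/d\rfloor)\le C\mu^{L/d}. \tag{10}$$

#### 2) General Channels: Theorem 1, (c) ⇒ (a)

Choose $\mu\in(p,1)$ with $\rho_n^{2d_n}\mu<1$ for all $n$. Use the word policy for a word as in Definition 2. Any $d_n$ consecutive ones of $g_v$ include a delivery of sensor $n$. So (10) gives
$$\mathsf{Prob}[\phi_n(t)>L]\le d_nf_v(\lfloor L/d_n\rfloor)\le C\mu^{L/d_n}, \tag{11}$$
which is (2). ∎

#### 3) Reversible Channels: Theorem 2(a)

Choose $\mu\in(\lambda,1)$ with $\rho_{\max}^{\kappa_M}\mu<1$. Let $D$ be multiplication by $\mathbb 1(\mathbf h=\mathbf 0)$ on $L^2(\beta)$, and let $Q=DPD$. This operator is self-adjoint and preserves positivity. For bounded $\varphi$ with $\|\varphi\|_2=1$, the spectral theorem and Jensen's inequality give
$$\|Q\varphi\|_2^{2L}\le\langle\varphi,Q^{2L}\varphi\rangle\le\|\varphi\|_\infty^2\langle1,Q^{2L}1\rangle\le\|\varphi\|_\infty^2f_v(2L).$$
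The last step holds because $g_v=0$ whenever all frequencies are off. Bounded functions are dense, so (9) yields
$$\|Q\|\le\mu. \tag{12}$$

Use the oldest-first policy, and suppose sensor $n$ is not delivered in slots $u+1,\dots,u+L$. During this window its rank never increases, and it decreases whenever a sensor ahead of it is delivered. Let its rank be at least $M$ in the first $a$ slots and below $M$ in the last $b=L-a$ slots.

In the first $a$ slots, every frequency carries $n$ or a sensor ahead of it. Each slot with $\mathbf h\ne\mathbf 0$ therefore lowers its rank. Hence the following event occurs:
$$\mathcal A_a=\{\mathbf h\ne\mathbf 0\text{ in at most }N-1\text{ of the first }a\text{ slots}\}.$$
In the last $b$ slots the rank is at most $M-1$, and each one of $g_v$ lowers it. So for $M\ge2$ the following event also occurs:
$$\mathcal B_b=\{g_v=1\text{ in at most }M-2\text{ of the last }b\text{ slots}\}.$$
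For $M=1$ we have $b=0$, and we let $\mathcal B_0$ be the sure event.

Put $\chi(x)=\mathsf{Prob}[\mathcal B_b\mid s(u+a)=x]$, so that $\|\chi\|_2^2\le\mathsf{Prob}[\mathcal B_b]$. For $a\ge2$, the Markov property gives
$$\mathsf{Prob}[\mathcal A_a\cap\mathcal B_b]\le\sum_{\mathcal I}\langle1,G_1PG_2\cdots PG_a\chi\rangle .$$
Here $\mathcal I$ ranges over the subsets of $\{1,\dots,a\}$ of size at most $N-1$. The operator $G_i$ is the identity for $i\in\mathcal I$ and equals $D$ otherwise.

The $G_i$ are projections, so the operator above is the product of the $a-1$ contractions $G_iPG_{i+1}$. All but at most $2(N-1)$ of these equal $Q$. By (12),
$$\mathsf{Prob}[\mathcal A_a\cap\mathcal B_b]\le C(L+1)^{N-1}\mu^a\,\mathsf{Prob}[\mathcal B_b]^{1/2}. \tag{13}$$
This bound holds trivially for $a\le1$. For $M=1$ we have $a=L$, and (13) proves (2).

For $M\ge2$, put $y=b/(M-1)$. By (10), $\mathsf{Prob}[\mathcal B_b]\le C\mu^y$. Using this both alone and in (13), we get
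$$\mathsf{Prob}[\mathcal A_a\cap\mathcal B_b]\le C(L+1)^{N-1}\mu^{\max\{y,\;a+y/2\}}.$$
Finally,
$$L=\big(a+\tfrac y2\big)+\big(M-\tfrac32\big)y\le\big(M-\tfrac12\big)\max\big\{y,\;a+\tfrac y2\big\}.$$
Summing over $a$ gives $\mathsf{Prob}[\phi_n(t)>L]\le C(L+1)^N\mu^{2L/(2M-1)}$, which is (2). ∎

#### 4) Hyperbounded Channels: Theorem 3

Choose $\lambda<\mu<\bar\mu<\rho_{\max}^{-2}$ and a rule $v$ satisfying (9). Define
$$F\varphi(x)=\int\big(1-h_{v(x)}(x')\big)\varphi(x')\,P(x,dx').$$
Then $|F\varphi|\le P|\varphi|$ and $\|F^L\|_{\infty\to1}=f_v(L)$. Since $\beta$ is a probability measure, hyperboundedness makes $F^k$ bounded from $L^{r'}$ to $L^2$ and from $L^2$ to $L^r$. Hence $\|F^L\|_{r'\to r}\le C\|F^{L-2k}\|_{2\to2}$ for $L\ge2k$.

The Riesz–Thorin theorem, with weight $\tau=r'/2<1$, gives
$$\|F^L\|_{2\to2}\le\big(C\|F^{L-2k}\|_{2\to2}\big)^\tau f_v(L)^{1-\tau}.$$
Taking $L$th roots, the $L^2$ spectral radius satisfies $\rho(F)\le\rho(F)^\tau\mu^{1-\tau}$. Thus $\rho(F)\le\mu$ and $\|F^L\|_{2\to2}\le C\bar\mu^L$.

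A given pattern of $g_v$ with length $L$ and $j<N$ ones has probability
$$\langle1,F^{i_0}(P-F)F^{i_1}\cdots(P-F)F^{i_j}1\rangle\le C\bar\mu^L,$$
because $i_0+\dots+i_j=L-j$ and $P-F$ is a contraction. There are at most $(L+1)^{N-1}$ such patterns. The round-robin word policy therefore satisfies (2). ∎

The pinwheel condition also matters for finite channels whose state is richer than the on/off vector, as in [3]. It decides whether the cost stays bounded as the model is refined.

**Corollary 2.** Fix $p,q\in(0,1)$. There are channels $\mathcal R_B$, $B\ge1$, with $O(B^2)$ states and index $p$, on which every single process has the same optimal MSE as under i.i.d. losses with probability $p$. If $\rho_{\max}^2p<1$, the optimal $N$-process cost is finite for each $B$. It is bounded in $B$ if and only if the tuple $(d_n)$ of Theorem 1 is schedulable.

*Proof.* See Appendix B.

## IV. Conclusions

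We have determined what the single-process index guarantees for many processes. For $N\ge M\ge2$, the smallest $\kappa$ for which $\rho_{\max}^\kappa\lambda<1$ always suffices is as follows.

| Channel class | All policies | Serial policies |
|---|---|---|
| Finite [1] or hyperbounded | $2$ | $2$ |
| Reversible | $2M-1$ | $2N$ |
| Stationary Markov | $2N$ | $2N$ |

For the last class, the pinwheel condition gives the exact guaranteed region for unequal processes. For reversible channels we have found the exact exponent. The exact region for fixed $\lambda$ and unequal processes remains open.

## Appendix

### A. Proof of Lemma 1

If $\rho^2\lambda<1$, choose $\mu\in(\lambda,\rho^{-2})$. Transmitting with a rule that satisfies (9) gives (2).

Conversely, suppose some policy has $J<\infty$. Define $V_0=1$ and
$$V_{k+1}(x)=1+\rho^2\min_{m\in\mathcal M}\int\big(1-h_m(x')\big)V_k(x')\,P(x,dx'). \tag{14}$$
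Let
$$Y_{u,k}=\sum_{j=0}^k\rho^{2j}\,\mathbb 1(\text{no delivery in slots }u+1,\dots,u+j).$$
Then $Y_{u,k+1}=1+\rho^2\,\mathbb 1(\text{no delivery in slot }u+1)\,Y_{u+1,k}$. By induction on $k$, the conditional mean of $Y_{u,k}$ given the seed and $s(0),\dots,s(u)$ is at least $V_k(s(u))$.

If the $j$th term of $Y_{u,k}$ is nonzero, then $\phi(u+j+1)>j$. Therefore
$$\sum_{u=0}^{T-k-1}Y_{u,k}\le\sum_{t=1}^T\frac{\rho^{2\phi(t)}}{\rho^2-1}.$$
Take expectations, divide by $T$ and use (1). This gives $\int V_k\,d\beta\le J/(\eta(\rho^2-1))$ for all $k$.

The functions $V_k$ thus increase to an integrable function $V$. Since $\mathcal M$ is finite, monotone convergence shows that $V$ is a fixed point of (14). Let $v(x)$ be the smallest minimizing frequency. Iterating the fixed-point equation gives
$$\sum_{L\ge0}\rho^{2L}f_v(L)\le\int V\,d\beta<\infty .$$
Hence $\rho^2\lambda\le1$. ∎

### B. Proof of Corollary 2

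Merge all gap lengths above $B$ into one class $*$ of probability $p^B$. After each gap, repeat its class with probability $q$ and otherwise draw a fresh class. A gap of class $*$ passes through off-states $(*,1),\dots,(*,B)$. It stays in $(*,B)$ with probability $p$ per slot, and otherwise moves to a final on-state.

Such a gap has length $B$ plus a geometric variable, so the stationary law of the gap length is still $(p_\ell)$. Thus (4) holds, and $\beta(\ell,j)=(1-p)p_\ell$ for $\ell\le B$. The chain is finite, so Theorem 3 gives a finite cost when $\rho_{\max}^2p<1$.

If $(d_n)$ is schedulable, then (11) with $f_v(L)=p^L$ bounds the cost independently of $B$. Otherwise, the proof of (7) applies unchanged to all $\ell\le B$, and the cost is at least $c\sum_{\ell\le B}\gamma^\ell\ge cB$. ∎

## References

[1] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181.

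[2] A. S. Leong, A. Ramaswamy, D. E. Quevedo, H. Karl, and L. Shi, "Deep reinforcement learning for wireless sensor scheduling in cyber–physical systems," *Automatica*, vol. 113, 108759, 2020.

[3] W. Liu, D. E. Quevedo, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over semi-Markov fading channels," arXiv:2203.16826.

[4] D. Marelli, T. Sui, E. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," arXiv:1806.08098.

[5] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. Hawaii Int. Conf. System Sciences*, 1989.

[6] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," in *Proc. STOC*, 2024; arXiv:2606.27104.

[7] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974.

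[8] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869.

[9] M. Bahraini, M. Zanon, A. Colombo, and P. Falcone, "Scheduling and robust invariance in networked control systems," *IEEE Trans. Autom. Control*, 2022.

[10] C. Li et al., "Scheduling with age of information guarantee," *IEEE/ACM Trans. Netw.*, 2022.

[11] Y. Nesterov and V. Y. Protasov, "Optimizing the spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[12] P. A. Jacobs and P. A. W. Lewis, "Stationary discrete autoregressive-moving average time series generated by mixtures," *J. Time Series Anal.*, vol. 4, 1983.

[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.
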